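# NP-hardness of the peak of the μ upper bound of a transfer matrix and an exponential lower bound on the order of the scalings

Claude

*Autonomous unpublished manuscript*

**Abstract:** At a single frequency, the standard upper bound on the structured singular value is found by quasiconvex optimization. We show that its maximum over frequency is nevertheless NP-hard to compute. For complex perturbations this holds for systems with two states, at a tolerance exponentially small in the number of channels. For real perturbations, and systems whose order grows with the number of channels, it holds for approximation within any constant, or even exponential, factor. Both results hold for independent scalar perturbations. They also hold for just two repeated scalars, where the peak of the structured singular value itself can be found in polynomial time. For independent scalars we give, with no complexity assumption, systems whose frequency-dependent scalings must have exponential order.

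**Keywords:** Transfer matrix; structured singular value; scaled singular value; frequency sweep; $\mathbf L_\infty$-norm; multipliers; NP-hardness.

## 1. Introduction

Let

$$\dot x=Ax+Bw,\qquad v=Cx+Fw \tag{1}$$

be a stable linear system with $n$ states, $m$ inputs and $m$ outputs, and let $H(s)=C(sI-A)^{-1}B+F$. The four matrices are real. When they are the input of an algorithm, their entries are rational numbers written in binary.

We close the loop with $w=\Delta v$, where $\Delta$ is block diagonal with a prescribed *structure*. Each block is a full complex matrix or a scalar block $\delta I$, with $\delta$ real or complex. A scalar block of size at least two is *repeated*. If all blocks have size one, we speak of *independent scalars*.

The structured singular value $\mu(M)$ of a matrix $M$ is the reciprocal of the least $\sigma_1(\Delta)$ for which $I-M\Delta$ is singular, and is zero if there is no such $\Delta$. Its standard upper bound $\nu(M)$ [5,11] is the infimum of the $\beta>0$ for which

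$$M^*DM+\mathrm j(GM-M^*G)<\beta^2D \tag{2}$$

has a solution. Here the *scalings* $D>0$ and $G$ are Hermitian and commute with every $\Delta$, and $G$ vanishes on the complex blocks. Robustness is measured by the peaks

$$\|H\|_\mu=\sup_{\omega}\mu(H(\mathrm j\omega)),\qquad \|H\|_\nu=\sup_{\omega}\nu(H(\mathrm j\omega)), \tag{3}$$

where $\omega$ ranges over $\mathbf R\cup\{\infty\}$. Both suprema are attained, by upper semicontinuity.

For one full block, both peaks equal the $\mathbf L_\infty$-norm. Boyd and Balakrishnan [1], and independently Bruinsma and Steinbuch [3], compute this norm without a frequency grid. The frequencies at which $\sigma_1(H(\mathrm j\omega))$ exceeds a given level form $O(n)$ intervals, which are found from a Hamiltonian eigenvalue problem. It is shown in [1] that evaluating at their midpoints halves the longest interval and converges quadratically.

One would like the same for $\|H\|_\nu$. Lawrence, Tits and Van Dooren [9] extended the level-set iteration to this quantity and observed quadratic convergence in experiments; see also [6]. Another approach seeks rational scalings of a chosen order by solving one matrix inequality [4]. No polynomial bound on the number of iterations, or on the order needed, seems to be known.

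Computing $\mu(M)$ is NP-hard [2,14,17], and for real perturbations so is approximating it [7]. These results concern a constant matrix, for which (2) is a convex feasibility problem. They are the usual reason for replacing $\mu$ by $\nu$. We know of no earlier hardness result for $\|H\|_\nu$.

We prove that the search over frequency restores the hardness. With complex perturbations, two states suffice, provided the tolerance is exponentially small. With real perturbations and $O(m)$ states, even an exponential approximation factor is NP-hard. Both statements hold for two repeated scalars, so that in this case the bound is harder than the quantity it bounds, unless P = NP. For independent scalars we also show that the scalings may need exponential order.

Two of the ideas have precedents. Plaisted [13] encoded truth assignments in high powers of a single number on the unit circle. Pardalos and Vavasis [12] showed that one nonconvex direction can make an otherwise convex problem hard. Our main step is to make the dual of (2) compute such powers exactly.

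## 2. Linkages driven by frequency

We write $|x|$ for Euclidean length and $\rho$ for spectral radius. All constants in $O(\cdot)$ are absolute. We start with two standard facts; compare [10,11].

**Lemma 2.1.** *(a) For independent complex scalars, $\nu(M)\ge\beta>0$ if and only if there are vectors $w_1,\dots,w_m$ in some complex Euclidean space, not all zero, such that the vectors $v_i=\sum_kM_{ik}w_k$ satisfy $|v_i|\ge\beta|w_i|$ for all $i$.*

*(b) Suppose all blocks are scalar. Replace each block $\delta_iI$ by $I\otimes\Delta_i$, where the $\Delta_i$ are square matrices of a common size, Hermitian for the real blocks. If the resulting matrix $\Delta$ satisfies $w=\Delta(M\otimes I)w$ for some $w\ne0$, then $\nu(M)\ge1/\sigma_1(\Delta)$.*

**Proof.** (a) The inequality $\nu(M)\ge\beta$ says that the matrices $\beta^2D-M^*DM$ avoid the open positive definite cone. By separation, this holds exactly when some nonzero $X\ge0$ has $\operatorname{tr}X(\beta^2D-M^*DM)\le0$ for every positive diagonal $D$. Write $X=WW^*$ and let the $w_k$ be the rows of $W$.

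(b) Suppose (2) holds, and tensor all its matrices with $I$. Put $v=Mw$, so that $w=\Delta v$. Since $w^*Gv$ is real, (2) gives
$$v^*Dv<\beta^2w^*Dw\le\beta^2\sigma_1(\Delta)^2v^*Dv .$$
Hence $\beta\sigma_1(\Delta)>1$. □

We call $\Delta$ in (b) a *matrix substitution*.

A *linkage* is a finite list of equations

$$|f(x)|=|g(x)|,$$

called *bars*, in unknown **unit** vectors $x_0,\dots,x_{r-1}$, $r\ge3$, of a complex Euclidean space of any finite dimension. Each $f$ and $g$ is a linear form with integer coefficients whose absolute values sum to at most 20. We allow $g=0$, which gives a linear equation.

At frequency $\omega$ the linkage is *driven* by the equations

$$x_1=zx_0,\qquad x_2=zx_1,\qquad z=\frac{1-s}{1+s},\quad s=\mathrm j\omega. \tag{4}$$

A *$\tau$-solution* is a choice of unit vectors that satisfies (4) and every bar with error at most $\tau$. A *solution* is a $0$-solution. It is *scalar* if the space is $\mathbf C$.

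We now turn a linkage into a system. First append the bars
$$|x_k|=|x_0|\quad(0\le k<r),\qquad |x_0|=|-x_0|,$$
which all unit vectors satisfy. Provide one channel for each $x_k$, one for a second copy of $x_1$, and two for each bar, holding $f(x)$ and $g(x)$. Let $m$ be the number of channels. Define the following matrices.

- $R$ is the integer matrix for which $Rw=0$ says that the copy channel and the bar channels hold their stated values. Let $\kappa=O(m)$ be the sum of the squares of its entries, and put $Q=R^{\mathrm T}R/\kappa$. Then $0\le Q\le I$.
- $T(s)$ is the identity except on the two pairs of channels $(x_0,x_1)$ and $(\text{copy of }x_1,\,x_2)$. On each pair it acts by $(a,b)\mapsto\frac12(za+b,\ za+b)$.
- $\Pi$ exchanges the two channels of each bar.

Put

$$M(s)=\Pi\,T(s)\,(I-Q). \tag{5}$$

This matrix is affine in $z=-1+2/(s+1)$, and the coefficient of $z$ has rank at most two. So it has a realization (1) with $n=2$ and $A=-I$, computable in polynomial time.

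**Theorem 2.2.** *Let $\mu$ and $\nu$ refer to independent complex scalars.*

*(a) For $\operatorname{Re}s\ge0$ and for $s=\infty$, we have $\sigma_1(M(s))\le1$ and $\rho(M(s))<1$.*

*(b) Let $x_0,\dots,x_{r-1}$ be scalars of modulus one that satisfy (4), and let $w$ hold their channel values. Then $M(\mathrm j\omega)$ exchanges the two entries of $w$ belonging to each bar and preserves the moduli of the other entries. If $x$ is a solution, then $w=\Lambda M(\mathrm j\omega)w$ for a diagonal unitary $\Lambda$, and $\mu(M(\mathrm j\omega))=\nu(M(\mathrm j\omega))=1$.*

*(c) If $\nu(M(\mathrm j\omega))^2\ge1-\varepsilon$, where $0\le\varepsilon<1$, then the linkage has an $O(m\sqrt\varepsilon)$-solution at $\omega$.*

**Proof.** (a) Since $|z|\le1$, all three factors in (5) are contractions. Suppose $M(s)w=\lambda w$ with $|\lambda|=1$. Then $I-Q$ preserves the length of $w$, so $Rw=0$, and $w$ holds the channel values of some $x\in\mathbf C^r$. On each bar we get $g(x)=\lambda f(x)$ and $f(x)=\lambda g(x)$. The appended bars give $x_0=\lambda x_0=-x_0$ and $x_k=\lambda x_0$. Thus $x=0$ and $w=0$.

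(b) Here $Qw=0$, and $T$ maps $(a,za)$ to $(za,za)$. The assertions follow.

(c) Take the vectors of Lemma 2.1(a), as the rows of a matrix $W$ of Frobenius norm one. The numbers $|v_i|^2-(1-\varepsilon)|w_i|^2$ are nonnegative and sum to at most $\varepsilon$. Therefore

$$\bigl||v_i|-|w_i|\bigr|\le\sqrt\varepsilon\quad\text{for all }i. \tag{6}$$

Each of the factors $I-Q$ and $T$ lowers the squared Frobenius norm by at most $\varepsilon$. The loss in $I-Q$ is $\operatorname{tr}W^*(2Q-Q^2)W$, which is at least $\|QW\|_F^2$ and at least $\|RW\|_F^2/\kappa$. So

$$\|QW\|_F\le\sqrt\varepsilon,\qquad \|RW\|_F=O(\sqrt{m\varepsilon}). \tag{7}$$

The loss in $T$ on a pair $(a,b)$ is $\frac12|b-za|^2$, because $|z|=1$.

Let $x_k$ be the vector in the channel of that name. By (6), (7) and the bound on the loss in $T$, these vectors satisfy (4) and all bars with error $\eta=O(\sqrt{m\varepsilon})$. It remains to make them unit vectors.

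The appended bars give $\bigl||x_k|-|x_0|\bigr|\le\eta$. Hence every channel has length $O(|x_0|+\sqrt{m\varepsilon})$, while some channel has length at least $m^{-1/2}$. If $m\sqrt\varepsilon$ is below a small absolute constant, it follows that $1/|x_0|=O(\sqrt m)$ and that no $x_k$ vanishes. Then
$$x_k/|x_k|=x_k/|x_0|+O(\sqrt m\,\eta),$$
and these unit vectors are an $O(m\sqrt\varepsilon)$-solution. If $m\sqrt\varepsilon$ is not below that constant, any unit vectors will do. □

A linkage can double the phase of $z$ again and again. Put $(a_0,b_0)=(x_1,x_2)$, and introduce unknowns $a_k,b_k$ for $1\le k\le L$. For each $0\le k<L$, form the quadruples

$$(y_1,\dots,y_4)=(x_0,x_1,a_k,b_k),\qquad (y_1',\dots,y_4')=(a_k,b_k,a_{k+1},b_{k+1}),$$

and impose the six bars $|y_i+y_l|=|y_i'+y_l'|$, $i<l$. We call this a *chain of length $L$*.

**Lemma 2.3.** *At every frequency, the scalars $x_0=1$, $x_1=z$, $a_k=z^{2^k}$, $b_k=z^{2^k+1}$ solve the chain, and every solution has $a_k=z^{2^k}x_0$. If $|\operatorname{Im}z|\ge\frac12$ and $\tau\le1$, every $\tau$-solution has*

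$$|a_k-z^{2^k}x_0|=O(5^k\sqrt\tau).$$

**Proof.** Write $u=z^{2^k}$. For the stated scalars we have $y_i'=uy_i$, so the bars hold.

In a $\tau$-solution, the real parts of the Gram matrices of the two quadruples differ by $O(\tau)$. Hence, for bounded real $t_i$,

$$\Bigl|\sum t_iy_i'\Bigr|\le\Bigl|\sum t_iy_i\Bigr|+O(\sqrt\tau). \tag{8}$$

Let $e_k$ be the larger of $|a_k-ux_0|$ and $|b_k-zux_0|$. Then $e_0\le2\tau$.

Write $u=\alpha z+\alpha'$ with $\alpha,\alpha'$ real. This is always possible, since $u$ is real if $z$ is. When $|\operatorname{Im}z|\ge\frac12$, both coefficients are at most $1/|\operatorname{Im}z|\le2$ in modulus. We have $|a_k-\alpha x_1-\alpha'x_0|\le e_k+O(\tau)$, so (8) gives

$$|a_{k+1}-\alpha b_k-\alpha'a_k|\le e_k+O(\sqrt\tau).$$

Moreover, $\alpha b_k+\alpha'a_k$ is within $4e_k$ of $u^2x_0$. Expanding $zu$ in place of $u$ gives the same estimates for $b_{k+1}$. Thus $e_{k+1}\le5e_k+O(\sqrt\tau)$, which proves the bound.

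If $\tau=0$, the sizes of the coefficients do not matter, and the same induction gives $e_k=0$ for every $z$. □

For example, add the bar $|a_L-x_0|=0$ to the chain. The resulting system has two states and $O(L)$ channels, and $\nu(M(\mathrm j\omega))$ attains its maximum at exactly $2^L$ frequencies. The count of intervals on which [1] rests therefore has no analogue for $\nu$.

## 3. The complexity of computing $\|H\|_\nu$

We state the results here and prove them in Sections 4–7.

**Theorem 3.1.** *Let the structure consist of (i) independent complex scalars, or (ii) two repeated complex scalars. There is a constant $c$ such that, for systems with $n=2$, $A=-I$ and $\|H\|_\infty\le1$, it is NP-hard to distinguish*

$$\|H\|_\nu=1\qquad\text{from}\qquad\|H\|_\nu\le1-2^{-cm}.$$

*Under the exponential time hypothesis [8], there is an $\eta>0$ such that no algorithm computes $\|H\|_\nu$ for these systems to relative error $\varepsilon$ in time $\varepsilon^{-\eta}$ times a polynomial in the input length.*

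Thus, unless P = NP, the running time cannot be polynomial in the input length and $\log(1/\varepsilon)$, as it is for the $\mathbf L_\infty$-norm. For real perturbations, a coarse tolerance does not help either.

**Theorem 3.2.** *Fix an integer $c\ge1$. Let the structure consist of (i) independent real scalars, or (ii) two repeated real scalars. For stable systems with $n\le2m+4$, it is NP-hard to distinguish*

$$\|H\|_\nu\ge\tfrac12\qquad\text{from}\qquad\|H\|_\nu\le2^{-m^c}.$$

*In case (i), the first alternative can be strengthened to $\|H\|_\mu\ge\frac12$.*

The last sentence applies to every robustness test for independent real parameters. Unless P = NP, no upper bound on $\|H\|_\mu$ that is computable in polynomial time stays within a factor $2^{m^c}$ of $\|H\|_\nu$ on all systems.

The next result needs no complexity assumption.

**Theorem 3.3.** *For every $N\ge1$ there are stable systems with $m=O(N)$ of the following two kinds.*

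*(i) The structure consists of independent complex scalars, $n=2$, and $\|H\|_\nu<1$. Put $\beta=1$.*

*(ii) The structure consists of independent real scalars, $n\le2m+4$, and $\|H\|_\nu$ is any prescribed number $\zeta\in(0,\frac12)$. Put $\beta=\frac12$.*

*Both have this property. Suppose the frequency axis is covered by $J$ intervals, and on each of them (2) holds for $M=H(\mathrm j\omega)$ with scalings that are rational in $\omega$, of McMillan degree at most $d$. Then $J(d+1)>2^N$.*

So scalings given by a single rational function have order at least $2^N$. In case (ii) this is so however generous the margin.

The theorem also bounds level-set methods that use constant scalings. For a constant pair $(D,G)$, the difference of the two sides of (2) has McMillan degree at most $2n$. Its determinant has at most $2n$ zeros unless it vanishes identically, so the pair is valid on at most $2n+1$ intervals. A method that covers the axis in this way must therefore compute more than $2^N/(2n+1)$ pairs, however it chooses them.

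Finally, the number two in Theorem 3.1 is the least possible, both for states and for repeated blocks.

**Theorem 3.4.** *Let $\beta>0$ be rational.*

*(a) For $n=1$ and independent complex scalars, $\|H\|_\nu<\beta$ is equivalent to one linear matrix inequality of size $m+1$, and constant scalings suffice.*

*(b) For a fixed number of complex blocks, at most one of which is a repeated scalar, $\|H\|_\nu<\beta$ is decidable in polynomial time.*

*(c) For a fixed number of scalar blocks, real or complex and of any sizes, $\|H\|_\mu<\beta$ is decidable in polynomial time.*

Part (c) is a direct use of known decision procedures, and is included for comparison with case (ii) of Theorems 3.1 and 3.2.

Extra blocks can be padded with zeros. So Theorems 3.1 and 3.4(b) classify all complex structures with a fixed number of blocks of arbitrary sizes: the problem is polynomial with at most one repeated scalar, and NP-hard with two or more. For a single repeated real scalar, $\nu=\mu$ [10], and part (c) applies.

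## 4. Proof of hardness for complex perturbations

We reduce from 3-SAT. A linkage can express an inequality $|h(x)|\le t$, where $t$ is a positive integer, by the bar

$$|2h(x)-t(y+y')|=0,$$

with two new unknowns $y,y'$. If $h(x)$ is a scalar of modulus at most $t$, this bar can be solved with scalar $y,y'$. Any $\tau$-solution has $|h(x)|\le t+\tau/2$.

Given a formula in $N$ variables, take a chain of length $5N+1$, and impose

$$|x_0+x_2|\le1, \tag{9}$$

$$|4a_{5k+1}-4x_0|\le1\qquad(1\le k\le N), \tag{10}$$

$$|\pm a_{5i}\pm a_{5k}\pm a_{5l}-x_0|\le3. \tag{11}$$

There is one inequality (11) for each clause. Its indices $i,k,l$ are the variables of the clause, and the sign is negative for a negated variable. Let $M$ be the system (5) of this linkage. Its size $m$ is linear in the number of variables and clauses.

The number $u_k=z^{32^k}$ represents the $k$-th variable, with $+1$ meaning true. For exact signs $u_k=\pm1$, the expression $\pm u_i\pm u_k\pm u_l-1$ has modulus at most 2 if the clause is satisfied, and modulus 4 if it is not.

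*Suppose the formula is satisfiable.* Fix a satisfying assignment, and put $t_k=0$ for a true variable and $t_k=1$ for a false one. Let $z=e^{\mathrm j\theta}$, where

$$\frac{\theta}{2\pi}=\frac6{32}+\frac12\sum_{k=1}^Nt_k32^{-k}.$$

Then $\pi/3\le\theta\le\pi/2$. This value of $z$ occurs at the frequency $-\tan(\theta/2)\in[-1,0]$, and $|1+z^2|\le1$.

Modulo one, $32^k\theta/2\pi$ is within $1/62$ of $t_k/2$. Hence
$$|u_k-(-1)^{t_k}|\le\pi/31<\tfrac18 .$$
The scalars of Lemma 2.3 therefore satisfy (9)–(11), and the linkage has a scalar solution. By Theorem 2.2, $\|M\|_\nu=1$.

*Suppose there is a $\tau$-solution at some frequency*, where $\tau=c_15^{-10N}$ and $c_1$ is a small absolute constant. By (4) and (9), $2|\operatorname{Re}z|\le1+O(\tau)$, so $|\operatorname{Im}z|\ge\frac12$. By Lemma 2.3, every $a_k$ is within $1/100$ of $z^{2^k}x_0$.

Now (10) gives $|u_k^2-1|\le0.3$. Let $\xi_k\in\{-1,1\}$ be a sign nearest to $u_k$. Since $|u_k+\xi_k|\ge\sqrt2$, we get $|u_k-\xi_k|<\frac14$. If the assignment $\xi$ violated a clause, the left side of (11) would be at least
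$$4-\tfrac34-\tfrac3{100}>3+\tfrac\tau2 .$$
So $\xi$ satisfies the formula.

By Theorem 2.2(c), an unsatisfiable formula therefore gives

$$\|M\|_\nu\le1-\varepsilon_0,\qquad\varepsilon_0=c_2m^{-2}5^{-20N}, \tag{12}$$

with an absolute constant $c_2>0$. This proves the first assertion of Theorem 3.1 in case (i).

For case (ii) we use a cyclic arrangement of stages. For a square matrix $M$ and $l\ge2$, define $M^{[l]}$ by

$$M^{[l]}(w^1,\dots,w^l)=(Mw^l,w^1,\dots,w^{l-1}).$$

It is a contraction if $M$ is, and forming it adds no states. We have

$$\rho(M^{[l]})=\rho(M)^{1/l},\qquad\nu(M^{[l]})\le\nu(M)^{1/l}, \tag{13}$$

where $\nu$ refers to independent complex scalars. The equality holds because the $l$-th power of $M^{[l]}$ is $\operatorname{diag}(M,\dots,M)$. For the inequality, if $M^*DM<\beta^{2l}D$, use the scaling $\beta^{2(t-1)}D$ on stage $t$.

Let $\hat M=M^{[m]}$. Assign channel $k$ of stage $t$ to the scalar $\delta_2$ if $k=t$, and to $\delta_1$ otherwise. After a permutation of channels, this is a structure with two repeated blocks.

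Diagonal scalings are admissible for this structure. So if the formula is unsatisfiable, (12) and (13) give $\|\hat M\|_\nu\le1-\varepsilon_0/m$.

If the formula is satisfiable, then $w=\Lambda M(\mathrm j\omega)w$ at some frequency, with $w\neq0$, $\Lambda=\operatorname{diag}(\lambda_k)$ and $|\lambda_k|=1$. Substitute for $\delta_1,\delta_2$ the unitary matrices defined on the standard basis of $\mathbf C^m$ by

$$U_1e_t=e_{t+1},\qquad U_2e_t=\lambda_te_{t+1},$$

with indices taken modulo $m$. A signal in channel $k$ that passes through all $m$ stages is multiplied by $U_1^{m-k}U_2U_1^{k-1}$. This matrix maps $e_1$ to $\lambda_ke_1$. Thus the loop equation of Lemma 2.1(b) has a solution whose last stage is $w\otimes e_1$. Hence $\|\hat M\|_\nu=1$, and case (ii) follows.

In both cases the gap is $2^{-O(N)}$ divided by a polynomial in $m$. An algorithm with running time $\varepsilon^{-\eta}$ times a polynomial would therefore decide 3-SAT in time $2^{O(\eta N)}$ times a polynomial. For small $\eta$ this contradicts the exponential time hypothesis. □

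## 5. Proof of hardness for real perturbations

Let $M_0$ be $M$ in case (i) and $\hat M$ in case (ii). Put $K=M_0^{[2]}$. In case (ii), the two stages of each channel of $M_0$ are assigned to the same block as that channel. All blocks are now real.

For $0<\zeta<\frac12$, define

$$Y=(I-K)(I+K)^{-1},\qquad\psi(s)=\frac{s^2+1}{\zeta s},$$

$$H(s)=\zeta\Bigl((s^2+1)I+\zeta s\,Y(\psi(s))\Bigr)^{-1}. \tag{14}$$

In mechanical terms, $H$ describes a set of unit masses on springs, coupled by a weak passive damper. The perturbations change the stiffnesses.

We first check stability. By Theorem 2.2(a) and (13), $Y$ is analytic on the closed right half-plane, including infinity, and its eigenvalues there have positive real part. If $\operatorname{Re}s\ge0$ and $s\ne0,\infty$, then $\operatorname{Re}\psi(s)\ge0$. Hence $H(s)^{-1}=s(\psi I+Y(\psi))$ is nonsingular. Also $H(0)=\zeta I$ and $H(\infty)=0$. So $H$ is stable.

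Formula (14) uses two states for each channel and four for $Y(\psi(s))$. For rational $\zeta$, a minimal realization can be computed in polynomial time.

For real $\omega\ne0$ we have $\psi(\mathrm j\omega)=\mathrm j\Omega$, where
$$\Omega=\frac{\omega^2-1}{\zeta\omega}.$$
The map $\omega\mapsto\Omega$ is increasing from $(0,1]$ onto $(-\infty,0]$. For any vector $w$, put

$$v=K(\mathrm j\Omega)w,\qquad p=w+v,\qquad q=\mathrm j\omega(\mathrm j\Omega p+w-v). \tag{15}$$

Since $Y(\mathrm j\Omega)p=w-v$, we have $p=H(\mathrm j\omega)q$. The map $w\mapsto q$ is invertible. For Hermitian $G$, and with $H=H(\mathrm j\omega)$,

$$q^*\,\mathrm j(GH-H^*G)\,q=2\operatorname{Im}(p^*Gq)=2\omega\,(w^*Gw-v^*Gv). \tag{16}$$

*Suppose the formula is unsatisfiable.* By (12) and (13), at each $\Omega$ there is a positive diagonal $D_0$ with $K^*D_0K<D_0$. Take $G=-t\operatorname{sign}(\omega)D_0$ with $t>0$. Then the form (16) is negative definite. For any $\beta>0$, inequality (2) holds with $D=I$ once $t$ is large. These scalings are admissible for both structures.

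Thus $\nu(H(\mathrm j\omega))=0$ for every $\omega\ne0$. Since $\nu(\zeta I)=\zeta$, we obtain

$$\|H\|_\nu=\zeta. \tag{17}$$

*Suppose the formula is satisfiable.* Section 4 gives a frequency $\Omega\in[-1,0]$, a unitary matrix substitution $U$, and a vector $w_0\ne0$ such that $w_0=UM_0(\mathrm j\Omega)w_0$. We omit the tensor factors $I$ from the notation. In case (i) the substitution is scalar.

Let $V$ be a unitary square root of $U$, of the same block form, with spectrum in the closed right half-plane. Use $V$ on both stages of $K$. Then $w=(VM_0w_0,\,w_0)$ satisfies $w=Vv$, where $v=Kw$. Therefore

$$w-v=(V-I)(V+I)^{-1}p=\mathrm jSp,$$

where $S$ is Hermitian, has the same block form, and satisfies $\sigma_1(S)\le1$.

Choose the $\omega\in(0,1]$ that corresponds to $\Omega$. By (15),

$$q=\Delta H(\mathrm j\omega)q,\qquad\Delta=-\omega(\Omega I+S).$$

Here $q\ne0$, $\Delta$ is Hermitian, and $\sigma_1(\Delta)\le2$. Lemma 2.1(b) gives $\|H\|_\nu\ge\frac12$. In case (i), $\Delta$ is a real diagonal matrix, so $\|H\|_\mu\ge\frac12$.

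The size of $H$ does not depend on $\zeta$. Calling this size $m$, we may take $\zeta=2^{-m^c}$, which has polynomially many digits. This proves Theorem 3.2. □

## 6. Proof of the lower bound on the scalings

Take a chain of length $N+2$, with the two further bars

$$|a_{N+2}-x_0|=0,\qquad|a_{N+1}+x_0|=|a_{N+1}-x_0|. \tag{18}$$

Let $M$ be its system (5). Number the channels so that the left and right sides of the last bar occupy channels 1 and 2.

By Lemma 2.3, a solution would make $u=z^{2^{N+1}}$ satisfy both $u^2=1$ and $\operatorname{Re}u=0$. So there is no solution at any frequency. Theorem 2.2(c), with $\varepsilon=0$, gives $\|M\|_\nu<1$.

Consider the frequencies

$$\Omega_k=-\tan\frac{\pi k}{2^{N+2}}\in[-1,0],\qquad k=0,\dots,2^N.$$

At $\Omega_k$ we have $u=(-1)^k$. The scalars of Lemma 2.3 satisfy every bar except the last, for which $|f|^2-|g|^2=4(-1)^k$. Let $w_0$ hold their channel values, and put $v_0=M(\mathrm j\Omega_k)w_0$. By Theorem 2.2(b), for every real diagonal $E$,

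$$w_0^*Ew_0-v_0^*Ev_0=4(-1)^k(E_{11}-E_{22}). \tag{19}$$

For case (i), take $H=M$. If (2) holds at $\Omega_k$ with $\beta=1$, then (19) is positive for $E=D$. Hence $D_{11}-D_{22}$ has the sign $(-1)^k$ at $\Omega_k$.

For case (ii), take the system (14) with $M_0=M$. The derivation of (17) used only $\|M\|_\nu<1$, so $\|H\|_\nu=\zeta$. Let $\omega_k\in(0,1]$ correspond to $\Omega_k$.

Choose a vector $y$ with $|y_i|=|w_{0,i}|$, such that $y_i$ makes an angle of at most $\pi/2$ with each of $w_{0,i}$ and $v_{0,i}$ that is nonzero. In (15) take $w=(y,w_0)$, so that $v=(v_0,y)$. Then $\operatorname{Re}(\bar w_iv_i)\ge0$ in every channel. It follows that $|w_i-v_i|\le|p_i|$, and so $|q_i|\le2|p_i|$.

Suppose (2) holds at $\omega_k$ with $\beta=\frac12$. Since $D$ is diagonal, $\beta^2q^*Dq\le p^*Dp$. Applying (2) to $q$ shows that (16) is negative. The second stage contributes nothing to $w^*Gw-v^*Gv$. The first stage contributes (19), with $E$ the first diagonal block of $G$. Hence $G_{11}-G_{22}$ has the sign $(-1)^{k+1}$ at $\omega_k$.

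In either case, a fixed difference of two diagonal entries alternates in sign along a monotone sequence of $2^N+1$ frequencies. On an interval where this difference is rational of degree at most $d$, it has no pole and at most $d$ sign changes. Such an interval contains at most $d+1$ of these frequencies. Thus $J(d+1)\ge2^N+1$. □

## 7. Proof for the tractable cases

(a) Let $n=1$. Consider the condition that, for some real $t$ and some positive diagonal $D$,

$$2t\operatorname{Re}(\bar x\dot x)+v^*Dv-\beta^2w^*Dw<0\quad\text{for all }(x,w)\ne0, \tag{20}$$

where $\dot x$ and $v$ stand for the linear expressions in (1). This is a real linear matrix inequality of size $m+1$.

If (20) holds, take $x=(\mathrm j\omega-A)^{-1}Bw$, or $x=0$ for $\omega=\infty$. The first term vanishes, so the constant $D$ satisfies (2) at every frequency.

If (20) is infeasible, the separation argument of Lemma 2.1 gives vectors $x,w_1,\dots,w_m$ in a *real* Euclidean space, not all zero, with
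$$\langle x,\dot x\rangle=0,\qquad |v_i|\ge\beta|w_i| .$$
If $x=0$, then $v=H(\infty)w$. Otherwise, since $\dot x$ is orthogonal to $x$, there is a real-linear isometric embedding into a complex space under which $\dot x=\mathrm j\omega x$ for some real $\omega$. Then $v=H(\mathrm j\omega)w$, and $w\ne0$ because $A\ne\mathrm j\omega$. In both cases Lemma 2.1(a) gives $\|H\|_\nu\ge\beta$.

For (b) and (c) we use Renegar's theorem [16]: a first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in the number, degrees and coefficient lengths of its polynomials. Determinants of polynomial matrices in a fixed number of variables can be expanded in polynomial time by interpolation. The frequency $\infty$ is treated separately in the same way.

(b) Partition $M=H(\mathrm j\omega)$ with the repeated block first. Then $D=\operatorname{diag}(D_1,D_2)$, and $D_2$ depends on a fixed number of positive parameters.

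Fix $D_2$. By the discrete-time bounded real lemma (see [11]), some $D_1>0$ satisfies (2) if and only if the following holds for every complex $\delta$ with $|\delta|\le1/\beta$: the matrix $I-\delta M_{11}$ is invertible, and

$$M_\delta^*D_2M_\delta<\beta^2D_2,\qquad M_\delta=M_{22}+\delta M_{21}(I-\delta M_{11})^{-1}M_{12}.$$

Clear denominators and express definiteness by leading principal minors. Then $\|H\|_\nu<\beta$ becomes a sentence of the form $\forall\omega\,\exists D_2\,\forall\delta$, with a fixed number of variables. If there is no repeated block, omit $\delta$.

(c) We have $\|H\|_\mu\ge\beta$ if and only if $\det(I-H(\mathrm j\omega)\Delta)=0$ for some $\omega$ and some scalars $\delta_i$ of the prescribed types with $|\delta_i|\le1/\beta$. This sentence also has a fixed number of variables. □

## 8. Conclusion

The method of [1] removes the frequency sweep for the largest singular value. Unless P = NP, no method does the same in polynomial time for the scaled singular value, although each frequency poses a convex feasibility problem. The reason is that the dual of that problem can compute exponentially high powers of $z$.

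These are worst-case results, and they are compatible with the fast convergence observed in [9]. Theorem 3.1 makes no claim about a fixed tolerance such as one percent, and Theorem 3.2 uses systems of growing order. We do not know whether Theorem 3.2 holds for systems of bounded order, or what the best exponent $\eta$ in Theorem 3.1 is.

The systems of Theorem 3.1(i) are affine in $z$, so they can also be read as discrete-time filters with a single delay. In discrete time, the scaled bound characterizes robustness against arbitrarily slowly time-varying structured perturbations [15]. Computing that robustness margin to exponentially small tolerance is therefore NP-hard as well.
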